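# On exact conditions for finite-time and fixed-time consensus of power-type protocols, for all weights, in networks switching among disconnected digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sequences of digraphs give finite-time or fixed-time consensus, for all edge weights, under the protocol $\dot x_i=f\big(\sum_j a_{ij}(x_j-x_i)\big)$. The switching has a minimum dwell time, and the weights are bounded above and away from zero. The function $f$ is continuous, sign preserving and of order $|s|^\alpha$, $0<\alpha<1$, at the origin. Finite-time consensus holds for all weights that are constant between switchings if and only if no two vertex-disjoint paths, starting in distinct source components of each digraph, can be continued through the sequence forever. If $f$ is also of order $|s|^\beta$, $\beta>1$, at infinity, the same condition characterizes fixed-time consensus. The condition can hold when every digraph has a single edge, and it can be tested in polynomial time for periodic sequences. For weights that vary between switchings and strictly increasing $f$, the exact condition is the same without the disjointness requirement.

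**Keywords:** finite-time consensus, fixed-time consensus, dynamic networks, disconnected digraphs, multi-agent systems

## 1. Introduction

Sensor networks and robotic teams often need agents that communicate only with their neighbors to agree on a number. For first-order agents with the linear protocol, it is enough that the digraphs active in each window of a fixed length jointly contain a spanning tree (Ren & Beard, 2005). The convergence is then asymptotic. To obtain exact agreement, a non-Lipschitz function $f$ is applied either once per node,

$$\dot x_i=f(e_i),\qquad e_i=\sum_j a_{ij}(t)(x_j-x_i),\tag{1}$$

or once per edge,

$$\dot x_i=\sum_j a_{ij}(t)f(x_j-x_i).\tag{2}$$

For static networks, Wang and Xiao (2010) proved finite-time consensus of (1) with fractional powers on digraphs with a spanning tree. Fixed-time protocols, whose settling time is bounded independently of the initial state, were given by Parsegov et al. (2013).

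For dynamic networks, protocol (2) converges in finite time if an undirected topology is connected for a long enough total time (Wang & Xiao, 2010). It also does so if every digraph has a spanning tree (Cao & Ren, 2014). The preprints of both papers show by example that joint connectivity is not enough.

The closest work is that of Gómez-Gutiérrez et al. (2020). Their main theorem gives finite-time and fixed-time consensus of (1) under switching among connected graphs. Under joint connectivity they obtain asymptotic consensus. Their finite-time and fixed-time corollary for disconnected topologies requires a strongly connected graph in every window of a fixed length. Aldana-López et al. (2019a, 2019b) later enlarged the class of functions and obtained predefined-time bounds, again for connected graphs.

Other results on disconnected topologies concern different problems. Finite-time results under joint connectivity have been reported for discontinuous sign protocols (Li & Qu, 2014; Doostmohammadian, 2020). Recent work such as Chen et al. (2026) studies asymptotic convergence. In discrete time, finite-time consensus is obtained by designing the weights (Hendrickx et al., 2015; Shi et al., 2016), and asymptotic consensus has a combinatorial characterization (Blondel & Olshevsky, 2014).

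### 1.1. Paper contribution

We replace the connectivity hypotheses of Gómez-Gutiérrez et al. (2020) by a necessary and sufficient condition. Throughout, $f$ is continuous and of power type, there is a minimum dwell time, and the weights are bounded above and away from zero.

- Theorem 11 characterizes the sequences of digraphs under which (1) reaches finite-time or fixed-time consensus for all weights that are constant between switchings. No digraph has to be connected, no window length is imposed, and the dwell time may be arbitrarily small.
- Theorem 15 gives the corresponding characterization for weights that vary between switchings. Its necessity part assumes that $f$ is strictly increasing, and uses arbitrarily small perturbations of any nominal weights.
- Corollary 17 tests both conditions in polynomial time for periodic switching and for recurrent switching in a finite family.

To our knowledge, these are the first such characterizations for continuous protocols. They concern consensus for *all* weights. Special weights can succeed when the conditions fail (Example 20).

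Several tools are borrowed. Working with pairs of agents is the idea behind coupling (Lindvall, 1992), and graphs on pairs of states are a standard test for the definite automata of Perles et al. (1963). The link between disjoint paths and nonvanishing determinants is classical (Lindström, 1973; van der Woude, 1991). We also use a discrete Hopf-type barrier and the needle variations of optimal control. Everything needed from these ideas is proved below.

Section 2 fixes the model, and Section 3 proves the characterizations. Section 4 gives the test and applies it to three networks. Section 5 concludes.

## 2. Preliminaries

### 2.1. Graph Theory

The agents are the vertices $1,\dots,n$, $n\ge2$, of a digraph $\mathcal X$ without loops. An edge $(j,i)$ means that $j$ is an in-neighbor of $i$, and its weight is $a_{ij}$. Paths are directed and may have length zero. The set $\mathcal A(i)$ of *ancestors* of $i$ consists of the vertices having a path to $i$. A *pair* is a set of two distinct vertices.

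A set is *closed* if it contains the in-neighbors of all its vertices. A *source component* is a closed strongly connected component. Every nonempty closed set contains one. Vertices in no source component are *followers*. A digraph has a spanning tree if and only if it has exactly one source component.

For constant weights, a vector $\bar x$ is *harmonic* if $e_i(\bar x)=0$ for all $i$. Part (b) of the next lemma is well known (Caughman & Veerman, 2006).

**Lemma 1.** *Let $\mathcal X$ have constant positive weights.*

*(a) Let $\bar x$ be harmonic and $v$ a vertex. There is a source component on which $\bar x$ is constant and each of whose vertices has a path to $v$ inside $\{i:\bar x_i\ge\bar x_v\}$. The same holds with $\le$.*

*(b) Given a number $\xi_C$ for each source component $C$, exactly one harmonic vector equals $\xi_C$ on every $C$. Its entries lie between $\min\xi_C$ and $\max\xi_C$.*

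*Proof.* (a) Let $S$ be the set of vertices having such a path to $v$, and let $S^*$ be the set of maximizers of $\bar x$ on $S$. An in-neighbor $j$ of $i\in S^*$ with $\bar x_j\ge\bar x_i$ lies in $S$, hence in $S^*$. So no in-neighbor has a value above $\bar x_i$, and $e_i=0$ forces all of them to have the value $\bar x_i$. Thus $S^*$ is closed and contains a source component. For $\le$, use $-\bar x$.

(b) The bounds follow from (a). In particular, the square linear system for the followers has only the zero solution when all $\xi_C=0$. Hence its matrix is invertible. ∎

### 2.2. Finite-time and Fixed-time Stability

**Definition 2.** A *schedule* consists of times $0=t_0<t_1<\cdots$ with $t_k-t_{k-1}\ge\tau>0$, and digraphs $\mathcal X_k$ active on $I_k=[t_{k-1},t_k)$. Consecutive digraphs may coincide.

Weights are *admissible* if they are measurable, vanish off the active edges, and lie in some fixed interval $[\underline a,\bar a]\subset(0,\infty)$ on the active edges. Admissible weights are *frozen* if they are constant on each $I_k$.

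Weights need not be symmetric, and two occurrences of one digraph may carry different weights. Switching in a finite family of weighted graphs, as in Gómez-Gutiérrez et al. (2020), gives frozen weights.

We always assume that $f$ is continuous and that $sf(s)>0$ for $s\ne0$. Solutions are understood in the sense of Carathéodory, and uniqueness is not assumed. Put

$$V(x)=\max_i x_i-\min_i x_i .$$

We use one elementary fact repeatedly. The maximum of finitely many absolutely continuous functions is absolutely continuous. At almost every time, its derivative equals that of any function attaining the maximum.

**Lemma 3.** *If $S$ is closed in $\mathcal X_k$, then $\max_S x_i$ is nonincreasing and $\min_S x_i$ is nondecreasing on $[t_{k-1},t_k]$.*

*Proof.* A maximizing vertex has $e_i\le0$, and a minimizing vertex has $e_i\ge0$. ∎

Thus solutions exist for all future times, $V$ is nonincreasing, and every consensus state is stable.

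**Definition 4.** The network achieves *finite-time consensus* if every solution, from every initial time, reaches $V=0$. It achieves *fixed-time consensus* if, for each initial time, the time needed is bounded independently of the solution. Fixed-time consensus is *uniform* if the bound is also independent of the initial time.

### 2.3. On finite-time and fixed-time consensus for first-order agents

The following assumptions define the power-type functions.

- **(A1)** For some $\alpha\in(0,1)$, the ratio $|f(s)|/|s|^\alpha$ lies between two positive constants for all small $s\neq0$.
- **(A2)** For some $\beta>1$, the ratio $|f(s)|/|s|^\beta$ lies between two positive constants for all large $|s|$.

Neither oddness nor monotonicity is required. Assumption (A1) covers the finite-time classes in the main theorem of Gómez-Gutiérrez et al. (2020, Section 3.2), provided the homogeneous term of lowest degree is itself stabilizing. Together, (A1) and (A2) cover their fixed-time class. Their corollary in Section 3.3 and the results of Aldana-López et al. (2019b) are also stated for some functions that are not of power type. Such functions are not treated here.

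| Reference | Protocol | Condition on the topology | Convergence |
|---|---|---|---|
| Wang & Xiao (2010) | (1) | static, with a spanning tree | finite-time |
| Cao & Ren (2014) | (2) | spanning tree at all times | finite-time |
| Gómez-Gutiérrez et al. (2020) | (1) | connected at all times, or strongly connected during part of each window | finite/fixed-time |
| Aldana-López et al. (2019a, 2019b) | (1) | undirected, connected at all times | fixed-time |
| Theorem 11 | (1) | no infinite disjoint chain | finite/fixed-time |
| Theorem 15, Remark 16 | (1), (2) | no infinite chain (time-varying weights) | finite/fixed-time |

*Table 1. Conditions for continuous protocols. Chains are introduced in Definition 5.*

## 3. Main Result

Near consensus, a finite-time protocol with frozen weights reaches an equilibrium within each interval. The followers then forget their previous states, and each source component keeps a single number. A disagreement therefore survives only if it is stored in two different source components at every switching. The following definition records how it can be passed on.

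**Definition 5.** A pair $P$ *feeds* a pair $P'$ in $\mathcal X$ if one can write $P=\{p,q\}$ and $P'=\{p',q'\}$ so that

- $p$ and $q$ lie in distinct source components, and
- there are paths from $p$ to $p'$ and from $q$ to $q'$.

It feeds $P'$ *disjointly* if the two paths can be chosen without a common vertex.

A *chain* on the block $[t_k,t_l]$ is a sequence of pairs $P_k,\dots,P_l$ such that $P_{m-1}$ feeds $P_m$ in $\mathcal X_m$ for $k<m\le l$. Its length is $l-k$. It is a *disjoint chain* if each pair feeds the next disjointly. Infinite chains $P_k,P_{k+1},\dots$ are defined likewise and may start at any $k$.

Along a solution, the *gap* of $P=\{p,q\}$ at time $t_m$ is $g_m(P)=|x_p(t_m)-x_q(t_m)|$.

### 3.1. Evolution over a static topology

Assume (A1), fix the weight range $[\underline a,\bar a]$, and consider solutions with $V\le D_0$.

- When only (A1) is used, $D_0$ is finite, $\phi(s)=s^\alpha$ and $\gamma=\alpha$.
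- When (A2) is also used, $D_0=\infty$, $\phi(s)=s^\alpha+s^\beta$ and $\gamma=\beta$.

In both cases,

$$\rho^\gamma\phi(s)\le\phi(\rho s)\le\rho^\alpha\phi(s)\qquad(0<\rho\le1,\ s\ge0).\tag{3}$$

For a function $w$ on the vertices of a digraph, let $\Delta_v^+(w)$ be the largest of $0$ and the numbers $w_u-w_v$, where $u$ ranges over the in-neighbors of $v$. Let $\Delta_v^-(w)=\Delta_v^+(-w)$.

**Lemma 6.** *There are $K,\kappa>0$, depending only on $n,f,\underline a,\bar a,D_0$, such that*

$$\kappa\phi(\Delta_i^+(x))-K\phi(\Delta_i^-(x))\le f(e_i(x))\le K\phi(\Delta_i^+(x))-\kappa\phi(\Delta_i^-(x))\tag{4}$$

*whenever $V(x)\le2D_0$ and the edges entering $i$ have weights in $[\underline a,\bar a]$.*

*Proof.* There are $k_1,k_2>0$ with $k_1\phi(|s|)\le|f(s)|\le k_2\phi(|s|)$ for $|s|\le2n\bar aD_0$. Also, $e_i\le n\bar a\Delta_i^+-\underline a\Delta_i^-$.

If $2n\bar a\Delta_i^+\le\underline a\Delta_i^-$, then $f(e_i)\le-k_1\phi(\underline a\Delta_i^-/2)\le-\kappa\phi(\Delta_i^-)$ for a suitable $\kappa$, by (3). Otherwise

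$$f(e_i)+\kappa\phi(\Delta_i^-)\le k_2\phi(n\bar a\Delta_i^+)+\kappa\phi(2n\bar a\Delta_i^+/\underline a)\le K\phi(\Delta_i^+)$$

for a suitable $K$, again by (3). For the lower bound, apply this argument to $-x$ and $s\mapsto-f(-s)$. ∎

Choose $\theta\in(0,\tfrac12]$ with $4K(2\theta)^\alpha\le\kappa$, and set

$$\mu=\theta^{2n},\qquad c=\frac{\kappa\mu^\gamma}{2},\qquad T(W)=\frac{(2W)^{1-\alpha}}{c(1-\alpha)} .$$

Define $\varepsilon>0$ by $T(\varepsilon)=\tau/2$. Under (A2), put $R=\big(c(\beta-1)\tau/2\big)^{-1/(\beta-1)}$. None of these constants depends on the digraphs.

The next barrier lemma will be applied both to agents and to pairs of agents.

**Lemma 7.** *Let $\mathcal H$ be a finite digraph and $B$ a set of its vertices. Suppose that the distance $d(v)$ from $B$ to $v$ is at most $2n$ whenever it is finite. Let $W\ge0$. Let $w_v\le W$ be absolutely continuous functions on $[s_0,s_1]$, with $w_v\le0$ for $v\in B$ and*

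$$\dot w_v\le2K\phi(\Delta_v^+(w))-\kappa\phi(\Delta_v^-(w))\quad\text{a.e., for }v\notin B.\tag{5}$$

*(a) If all $d(v)$ are finite and $s_1-s_0\ge T(W)$, then $w_v(s_1)\le0$ for all $v$.*

*(b) If all $d(v)$ are finite, (A2) holds and $s_1-s_0\ge\tau/2$, then $w_v(s_1)\le R$ for all $v$.*

*(c) If $s_1-s_0\ge T(W)$, then $w_v(s_1)\le(1-\mu)W$ whenever $d(v)$ is finite.*

*Proof.* Put $h_v=1-\theta^{d(v)}$, with $h_v=1$ if $d(v)=\infty$. Let $Z_*=0$ in (a) and (b), and $Z_*=W$ in (c). Define

$$Z=\max\Big\{Z_*,\ \max_{0<d(v)<\infty}w_v/h_v\Big\}.$$

Then $Z(s_0)\le2W$, and $w_u\le Zh_u$ for every vertex $u$.

Suppose $Z>Z_*$, and let $v$ attain the maximum. Put $d=d(v)$ and $z=Z\theta^{d-1}/2$, so that $z\ge\mu Z$. Since every $w_u\le Z$, we have $\Delta_v^+\le Z\theta^d=2\theta z$. Since $v$ has an in-neighbor at distance $d-1$, we have $\Delta_v^-\ge Z(\theta^{d-1}-\theta^d)\ge z$. By (3) and (5),

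$$\dot w_v\le\big(2K(2\theta)^\alpha-\kappa\big)\phi(z)\le-\tfrac\kappa2\phi(\mu Z)\le-c\phi(Z).$$

As $0<h_v\le1$, it follows that $\dot Z\le-c\phi(Z)$ almost everywhere on $\{Z>Z_*\}$.

From $\phi(Z)\ge Z^\alpha$, the function $Z$ reaches $Z_*$ within time $T(W)$ and stays there. Since $h_v\le1-\mu$ when $d(v)$ is finite, this proves (a) and (c). Under (A2), the inequality $\dot Z\le-cZ^\beta$ gives $Z\le R$ after time $\tau/2$, which proves (b). ∎

In the next two lemmas, $x$ is a solution with $V(x(t_{k-1}))\le D\le D_0$, $P'=\{p',q'\}$ is a pair, and $b\ge0$. All graph notions refer to $\mathcal X_k$.

**Lemma 8.** *Let the weights be admissible.*

*(a) Suppose $g_{k-1}(P)\le b$ for every $P$ that feeds $P'$. If $D-b\le\varepsilon$, then $g_k(P')\le b$. Under (A2), $g_k(P')\le b+R$ for every $D$.*

*(b) If $D\ge\varepsilon$ and $p',q'$ have a common ancestor, then $g_k(P')\le D-\mu\varepsilon$.*

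*Proof.* Consider the product digraph whose vertices are all $(i,j)$, including those with $i=j$. The in-neighbors of $(i,j)$ are obtained by replacing one coordinate by one of its in-neighbors. For $w_{ij}=x_i-x_j$ we have

$$\Delta^+_{ij}(w)=\max\{\Delta_i^+(x),\Delta_j^-(x)\},\qquad \Delta^-_{ij}(w)=\max\{\Delta_i^-(x),\Delta_j^+(x)\}.$$

By (4), $w$ satisfies (5) at every vertex, and so does $w$ minus any constant. This remains true on any closed subset of the product. By Lemma 3, $w\le D$.

(a) Let $\mathcal H$ be the closed subset $\mathcal A(p')\times\mathcal A(q')$. Let $B$ consist of its diagonal vertices and of the products $C\times C'\subseteq\mathcal H$ of distinct source components.

Every $(i,j)\in\mathcal H$ is within distance $2n$ from $B$. Indeed, choose ancestors $p$ of $i$ and $q$ of $j$ in source components, taking $p=q$ if the components coincide. Then $(p,q)\in B$.

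Each $(p,q)\in C\times C'$ gives a pair that feeds $P'$. Hence $\max_Cx-\min_{C'}x\le b$ at $t_{k-1}$, and by Lemma 3 this persists until $t_k$. So $w-b\le0$ on $B$. Apply Lemma 7(a) or (b) to $w-b$ with $W=\max\{D-b,0\}$. Then exchange $p'$ and $q'$.

(b) Take the whole product, with $B$ the diagonal. Both $(p',q')$ and $(q',p')$ are reachable from $B$. Apply Lemma 7(c) to $w-(D-\varepsilon)$ with $W=\varepsilon$. ∎

For constant weights, only the pairs that feed $P'$ disjointly matter, up to an error that vanishes near consensus.

**Lemma 9.** *Let the weights be constant on $I_k$. Suppose either that $D\le\varepsilon$ and $r=0$, or that (A2) holds and $r=R$.*

*(a) There is a harmonic vector $\bar x$ with $\|x(t_k)-\bar x\|_\infty\le2r$.*

*(b) If $g_{k-1}(P)\le b$ for every $P$ that feeds $P'$ disjointly, then $g_k(P')\le b+4r$.*

*Proof.* (a) Put $s=t_{k-1}+\tau/2$. For each source component $C$, apply Lemma 7(a) or (b) to $w_{ij}=x_i-x_j$ on $C\times C$, with $B$ the diagonal and $W=D$. This gives $\max_Cx(s)-\min_Cx(s)\le r$. Let $\xi_C$ be the state at time $s$ of one vertex of $C$, and let $\bar x$ be the harmonic vector with these source values.

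The vector $y=x-\bar x$ satisfies $\dot y_i=f(e_i(y))$ and $\|y\|_\infty\le D$. Thus (4) applies to $y$, and both $y-r$ and $-y-r$ satisfy (5) on $\mathcal X_k$. By Lemma 3, both are nonpositive on the source components during $[s,t_k]$. Apply Lemma 7(a) or (b) on this interval, with $B$ the union of the source components and $W=D$. We get $|y_i(t_k)|\le2r$ for all $i$.

(b) It suffices to prove $|\bar x_{p'}-\bar x_{q'}|\le b$, and we may assume $\bar x_{p'}>\bar x_{q'}$. By Lemma 1(a), there is a source component $C$ whose vertices reach $p'$ inside $\{i:\bar x_i\ge\bar x_{p'}\}$. There is also a source component $C'$ whose vertices reach $q'$ inside $\{i:\bar x_i\le\bar x_{q'}\}$.

These two sets are disjoint. So $C\ne C'$, and every $\{p,q\}$ with $p\in C$ and $q\in C'$ feeds $P'$ disjointly. By Lemma 3,

$$\bar x_{p'}-\bar x_{q'}\le\xi_C-\xi_{C'}\le\max_Cx(t_{k-1})-\min_{C'}x(t_{k-1})\le b.\qquad∎$$

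### 3.2. Consensus over dynamic networks switching among disconnected topologies

We first prove a converse to Lemma 9: suitable weights carry a gap along any two disjoint paths. Put $\lambda=\tfrac12\,3^{-n^2}(2n)^{-n}$.

**Lemma 10.** *Assume (A1). There are $\eta=\eta(n,f)\in(0,\tfrac12]$ and $D_*=D_*(n,f,\tau)>0$ with the following property. Let $P$ feed $P'$ disjointly in $\mathcal X_k$, and let $V(x(t_{k-1}))\le D_*$. Then there are constant weights on $I_k$, with values in $\{\eta,1\}$, and a solution from $x(t_{k-1})$ such that $g_k(P')\ge\lambda g_{k-1}(P)$.*

*Proof.* We use the constants of Section 3.1 with $\phi(s)=s^\alpha$ and $D_0=1$. Let $T_1$ and $k_2$ be the function $T$ and the constant $k_2$ for unit weights. Since $T_1(\omega)$ is proportional to $\omega^{1-\alpha}$, we can choose $\eta\le\frac12$ so that

$$T_1(\omega)\,k_2(n\eta\omega)^\alpha\le\omega/4\qquad\text{for all }\omega\ge0 .$$

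Choose $D_*\le\min\{1,\varepsilon\}$ with $T_1(D_*)\le\tau$, where $\varepsilon$ is computed for the weight range $[\eta,1]$.

*Step 1: steering one source component.* Let the states of a source component $C$ at $t_{k-1}$ have minimum $m$ and maximum $M$, and put $\omega=M-m$. Let $v\in C$ attain $M$. Give weight $\eta$ to the edges entering $v$, and weight $1$ to the other edges of $C$.

Then $|\dot x_v|\le k_2(n\eta\omega)^\alpha$, so $x_v\ge M-\omega/4$ during the first $T_1(\omega)$ time units. Apply Lemma 7(a), with the constants for unit weights, to $w_i=M-\omega/4-x_i$ on $C$, with $B=\{v\}$ and $W=\omega$. Together with Lemma 3, this gives $\min_Cx(t_k)\ge M-\omega/4$. Choosing $v$ at the minimum gives $\max_Cx(t_k)\le m+\omega/4$ instead.

*Step 2: separating two source components.* Write $P=\{p,q\}$ and $P'=\{p',q'\}$, with disjoint paths from $p$ to $p'$ and from $q$ to $q'$. Let $C\ni p$ and $C'\ni q$ be the source components, with initial ranges $[m,M]$ and $[m',M']$.

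By symmetry, assume $S:=M-m'\ge M'-m$. Then $S\ge g_{k-1}(P)$ and $(M-m)+(M'-m')\le2S$. Steer $C$ upwards and $C'$ downwards as in Step 1. Give unit weights to the other source components, and fix a solution on all source components.

Whatever weights in $\{\eta,1\}$ the remaining edges receive, $x(t_k)$ is harmonic by Lemma 9(a). Its source values $\xi$ do not depend on these weights, and

$$\xi_C-\xi_{C'}\ge S-\tfrac14\cdot2S\ge g_{k-1}(P)/2.$$

*Step 3: choosing the follower weights.* Let $a$ be the vector of weights of the edges entering followers. Let $Q(a)$ be the principal submatrix of the Laplacian on the followers, with determinant $1$ if there are none. When $Q(a)$ is invertible, let $\bar x(a)$ be the solution of $e=0$ with source values $\xi$. By Cramer's rule,

$$\pi(a)=\det Q(a)\,\big(\bar x_{p'}(a)-\bar x_{q'}(a)\big)$$

is a polynomial. It is affine in each weight, because each weight occurs, linearly, in only one equation.

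Assign a parent to each follower. On the two disjoint paths, the parent is the preceding vertex. Elsewhere, it is an in-neighbor closer to the union of the source components. Following parents always leads to a source component. It leads from $p'$ to $C$ and from $q'$ to $C'$.

Let $a^*$ equal $1$ on the parent edges and $0$ on the others. In a suitable order of the followers, $Q(a^*)$ is triangular with unit diagonal. Hence $\pi(a^*)=\xi_C-\xi_{C'}$.

An affine function $\psi$ satisfies $\psi(0)=(\psi(\eta)-\eta\psi(1))/(1-\eta)$, so $|\psi(0)|\le3\max\{|\psi(\eta)|,|\psi(1)|\}$. Apply this to the zero coordinates of $a^*$, one at a time. We obtain $a$ with entries in $\{\eta,1\}$ and $|\pi(a)|\ge3^{-n^2}|\pi(a^*)|$.

Every row of $Q(a)$ has $\ell^1$-norm at most $2n$, so $|\det Q(a)|\le(2n)^n$. Therefore $g_k(P')\ge\lambda g_{k-1}(P)$. ∎

**Theorem 11.** *Consider protocol (1) with $f$ satisfying (A1), and any schedule. The following statements are equivalent.*

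*(i) The schedule has no infinite disjoint chain.*

*(ii) Finite-time consensus is achieved for all frozen weights.*

*If (A2) also holds, they are equivalent to the following.*

*(iii) Fixed-time consensus is achieved for all frozen weights.*

*More precisely, let the weights be frozen and let the block $[t_k,t_l]$ carry no disjoint chain. With the constants of Section 3.1, every solution with $V(x(t_k))\le D_0$ satisfies*

$$V(x(t_l))\le\max\{V(x(t_k))-\mu\varepsilon,\,0\},\tag{6}$$

*and under (A2) also*

$$V(x(t_l))\le4R\,(l-k).\tag{7}$$

*If an infinite disjoint chain starts at $t_k$, there are frozen weights with values in $\{\eta,1\}$ and a solution such that*

$$V(x(t_m))\ge\lambda^{m-k}V(x(t_k))>0\qquad\text{for all }m\ge k.\tag{8}$$

*Proof.* Let $[t_k,t_l]$ carry no disjoint chain, and put $D=V(x(t_k))$. Call a pair *alive at $m$* if it ends a disjoint chain on $[t_k,t_m]$, and *dead at $m$* otherwise. All pairs are alive at $k$, and all are dead at $l$. If $P'$ is dead at $m$, then every pair that feeds it disjointly in $\mathcal X_m$ is dead at $m-1$.

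We bound the gaps of dead pairs by induction on $m$. The case $m=k$ is vacuous.

If $D\le\varepsilon$, Lemma 9(b) with $b=r=0$ shows that dead pairs have zero gap. Hence $V(x(t_l))=0$.

If $D>\varepsilon$, we claim that dead pairs have gap at most $b=D-\mu\varepsilon$. Let $P'$ be dead at $m$. If its vertices have a common ancestor in $\mathcal X_m$, Lemma 8(b) gives the claim. Otherwise their sets of ancestors are disjoint. Then every pair that feeds $P'$ does so disjointly, and is dead at $m-1$. Since $D-b\le\varepsilon$, Lemma 8(a) gives the claim. This proves (6).

Under (A2), Lemma 9(b) shows that pairs dead at $m$ have gap at most $4R(m-k)$. This proves (7).

Assume (i). There are finitely many pairs, so by König's lemma every $t_k$ begins a finite block without a disjoint chain. From the first $t_k$ after the initial time, divide the time axis into consecutive blocks of this kind.

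Take for $D_0$ a positive bound on the initial value of $V$. By (6), consensus is reached after at most $\lceil D_0/(\mu\varepsilon)\rceil$ blocks, which proves (ii).

Under (A2), take $D_0=\infty$, so that the constants do not depend on the solution. If the first block consists of $\ell$ intervals, it leaves $V\le4R\ell$ by (7). Then $\lceil4R\ell/(\mu\varepsilon)\rceil$ further blocks suffice, which proves (iii). Clearly (iii) implies (ii).

Finally, let $P_k,P_{k+1},\dots$ be an infinite disjoint chain. At time $t_k$, give one vertex of $P_k$ the state $D_*$ and all other vertices the state $0$. Use unit weights before $t_k$, and apply Lemma 10 on each later interval. Then $g_m(P_m)\ge\lambda^{m-k}D_*$. This proves (8) and shows that (ii) implies (i). ∎

The decrease in (6) does not depend on the length of the block. This is why no window length appears in the theorem. A window is needed only for uniformity in the initial time.

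**Corollary 12.** *Assume (A1), (A2) and $t_k-t_{k-1}\le\bar\tau$ for all $k$. Uniform fixed-time consensus holds for all frozen weights if and only if, for some $\ell$, there is no disjoint chain of length $\ell$. In that case the settling time is at most*

$$\bar\tau\Big(1+\ell+\ell\Big\lceil\frac{4R\ell}{\mu\varepsilon}\Big\rceil\Big).$$

*Proof.* For the bound, use blocks of $\ell$ intervals in the preceding proof.

Conversely, suppose there are arbitrarily long disjoint chains. By taking final segments, we find disjoint chains on non-overlapping blocks whose lengths tend to infinity. On each of these blocks, choose an initial state and weights as in the proof of (8). Use unit weights elsewhere. The solution started at the beginning of a block has not reached consensus at its end, so no uniform bound exists. ∎

The next corollary relates Theorem 11 to connectivity. For power-type $f$, part (a) already contains the finite-time and fixed-time results of Gómez-Gutiérrez et al. (2020).

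**Corollary 13.** *(a) If infinitely many $\mathcal X_k$ have a spanning tree, there is no infinite chain, disjoint or not.*

*(b) Suppose that every edge of every $\mathcal X_k$ lies on a cycle of $\mathcal X_k$, as happens for bidirectional links. Then (i) holds if and only if infinitely many $\mathcal X_k$ are strongly connected.*

*Proof.* (a) In a digraph with one source component, no pair feeds any pair.

(b) Sufficiency follows from (a). For necessity, suppose no $\mathcal X_m$ with $m>k$ is strongly connected. The source components of each such digraph partition the vertices into at least two classes.

We claim that the pairs alive at $m$, viewed as undirected edges, form a connected graph on all $n$ vertices. This holds at $m=k$. If it holds at $m-1$, contracting the classes of $\mathcal X_m$ gives a connected graph with at least two nodes. Whenever two classes are adjacent in it, every pair with one vertex in each of them is alive at $m$. The claim follows.

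Thus some pair is alive at every $m$, and König's lemma gives an infinite disjoint chain. ∎

### 3.3. Consensus over dynamic networks with time-varying weights

When the weights vary inside an interval, two different values can pass through the same vertex one after the other. The paths then no longer need to be disjoint.

**Lemma 14.** *Let $f$ be strictly increasing. Let $\hat a$ be constant weights on the edges of $\mathcal X_k$, all larger than some $\delta>0$. Suppose that $P$ feeds $P'$ and that $g_{k-1}(P)>0$. Then there are piecewise continuous weights on $I_k$, within $\delta$ of $\hat a$, and a solution from $x(t_{k-1})$ with $g_k(P')>0$.*

*Proof.* All weights below are piecewise continuous, with one-sided limits, and within $\delta$ of $\hat a$. Call a state *resolved* if every level set $\{i:x_i=z\}$ with at least two vertices is closed.

*Step 1: resolving a state.* We claim that a solution on $[t_{k-1},t]$, with $t_{k-1}<t\le t_k$, can be modified so that $x(t)$ is resolved. Moreover, coordinates that differed at time $t$ still differ.

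If $x(t)$ is not resolved, there are $i\ne j$ and an in-neighbor $u$ of $i$ with $x_j(t)=x_i(t)\ne x_u(t)$. On $[t-h,t]$, replace $a_{iu}$ by an allowed constant $a'\ne a_{iu}(t^-)$, and let $y$ be a resulting solution from $x(t-h)$. Velocities are bounded and $f$ is continuous. Hence $y_v(t)-x_v(t)=o(h)$ for $v\ne i$, while

$$y_i(t)-x_i(t)=h\Big[f\big(e_i+(a'-a_{iu})(x_u-x_i)\big)-f(e_i)\Big]+o(h).$$

The bracket is evaluated at $t^-$, and it is nonzero because $f$ is strictly increasing. For small $h$, we get $y_i(t)\ne y_j(t)$, and all earlier strict inequalities persist. At most $\binom n2$ repetitions prove the claim.

*Step 2: keeping the sources apart.* Let $C$ and $C'$ be the source components containing the vertices of $P$. We show that $x(t_k)$ can be made nonconstant on $C\cup C'$.

Use $\hat a$ until a time $t^*\in(t_{k-1},t_k)$ at which the vertices of $P$ still have different states. Resolve $x(t^*)$, and continue with $\hat a$. Suppose that $x(t_k)$ is constant on $C\cup C'$. By Lemma 3, $x(t^*)$ is then nonconstant on one of the two components, say $C$.

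Since $x(t^*)$ is resolved and $C$ is strongly connected, the states in $C$ are pairwise distinct at $t^*$. They remain so on some interval $[t^*,t^*+h]\subset I_k$. For each $i\in C$, choose one in-neighbor $j$, and on this interval set

$$a_{ij}(t)=\hat a_{ij}+\frac{f^{-1}\big(f(e_i(t))+\nu\big)-e_i(t)}{x_j(t)-x_i(t)} .$$

The right side is computed along the present solution. For small $\nu>0$, these weights are well defined, continuous and within $\delta$ of $\hat a$.

With these weights, the functions $x_i(t)+\nu\min\{t-t^*,h\}$, $i\in C$, solve the equations of $C$ on $[t^*,t_k]$. Keep the solution on the other source components, and solve for the followers. The final value on $C$ now exceeds that on $C'$ by $\nu h$.

*Step 3: conclusion.* Resolve $x(t_k)$, keeping it nonconstant on $C\cup C'$. If the two vertices of $P'$ had equal states, their level set would be closed. It would then contain $C\cup C'$, a contradiction. ∎

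**Theorem 15.** *Consider protocol (1) with $f$ satisfying (A1), and any schedule.*

*(a) If there is no infinite chain, finite-time consensus is achieved for all admissible weights. Under (A2), so is fixed-time consensus.*

*(b) Suppose that there is an infinite chain and that $f$ is strictly increasing. Then arbitrarily close to any frozen weights, in the uniform norm, there are admissible weights for which finite-time consensus fails.*

*Proof.* (a) Let $[t_k,t_l]$ carry no chain, and put $D=V(x(t_k))$. Define alive and dead pairs as in the proof of Theorem 11, now using all chains.

By induction with Lemma 8(a), a pair dead at $m$ has gap at most $\max\{D-\varepsilon,0\}$. Under (A2), its gap is also at most $R(m-k)$. Hence (6) and (7) hold, and the division into blocks concludes the proof as before.

(b) Start where the chain starts, with a nonzero gap on its first pair. Apply Lemma 14 on every later interval, with any fixed $\delta\in(0,\underline a)$. ∎

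**Remark 16.** Part (a) uses the protocol only through Lemma 3 and the bounds (4) on $\dot x_i$. Both hold for protocol (2), as one sees by bounding each term of its sum. So Theorem 15(a) also holds for (2). For agents without inherent dynamics, this extends the result of Cao and Ren (2014) to schedules in which no digraph has a spanning tree.

## 4. Benchmark: Order of activation vs Graph connectivity

### 4.1. Description and Motivation

Joint connectivity ignores the order in which edges are activated, whereas chains depend on it. This section shows how to test for chains and compares the conditions on three small networks. All conclusions are exact, and no simulation is used.

### 4.2. Methodology

Whether $P$ feeds $P'$ is a reachability question. Whether it does so disjointly is a maximum-flow question, since either matching of the endpoints is allowed. Both can be decided in polynomial time.

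For a finite family $\mathcal F$ of digraphs, let $\mathcal P$ be the digraph whose vertices are the $\binom n2$ pairs. It has an edge $P\to P'$ labeled $\mathcal X\in\mathcal F$ whenever $P$ feeds $P'$ disjointly in $\mathcal X$. Loops are allowed. Disjoint chains are the walks in $\mathcal P$ whose labels follow the schedule.

**Corollary 17.** *(a) If the sequence of digraphs has period $m$, then (i) holds if and only if there is no disjoint chain of length $m\binom n2$.*

*(b) Condition (i) holds for every schedule over $\mathcal F$ that uses each member infinitely often if and only if no strongly connected component of $\mathcal P$ contains edges with all labels. In that case, if every member occurs among any $h$ consecutive digraphs, there is no disjoint chain of length $h\binom n2$.*

*Both tests run in polynomial time. The same statements hold for chains in place of disjoint chains.*

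*Proof.* (a) A disjoint chain of that length visits some pair twice at the same phase of the period. Repeating the part between the two visits gives an infinite disjoint chain. The converse is immediate. The test is a search for a cycle in a digraph with $m\binom n2$ vertices.

(b) An infinite walk eventually stays in one strongly connected component. If it uses each label infinitely often, that component contains all labels. Conversely, such a component contains a closed walk using all labels. Repeating this walk defines a schedule with an infinite disjoint chain.

If there is no such component, a walk must change component during any $h$ consecutive steps that use all labels. It can do so at most $\binom n2-1$ times. ∎

### 4.3. Results

In the examples, $f(s)=\operatorname{sign}(s)(|s|^\alpha+|s|^\beta)$ with $0<\alpha<1<\beta$. All intervals have the same arbitrary length $\tau>0$.

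**Example 18 (one edge at a time).** Let $n\ge3$. If the only edge is $(i,j)$, then no pair feeds $\{i,j\}$. Any other pair is fed, disjointly, by exactly one pair, obtained from it by replacing $j$ with $i$.

Activate the edges of a directed ring periodically in the order $(1,2),(2,3),\dots,(n-1,n),(n,1)$. Tracing back through the first $n-1$ edges sends every vertex to $1$, so no chain spans these intervals. By Theorem 15(a), fixed-time consensus holds for all admissible weights, although every digraph is disconnected. None of the earlier results in Table 1 applies.

Now use the reverse order $(n,1),(n-1,n),\dots,(1,2)$. Tracing back through a period permutes $\{2,\dots,n\}$ cyclically, so there is an infinite disjoint chain. By Theorem 11, finite-time consensus fails for some frozen weights. The two schedules have the same union graph over each period.

**Example 19 (the two conditions differ).** On four vertices, alternate the edge sets $\{(1,3),(2,3),(3,4)\}$ and $\{(3,1),(4,2)\}$. Neither has a spanning tree.

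In the second digraph, only $\{3,4\}$ feeds any pair. In the first, $\{3,4\}$ is fed by $\{1,2\}$, but not disjointly, because both paths contain vertex $3$. Thus there is no disjoint chain of length three, and uniform fixed-time consensus holds for all frozen weights.

However, $\{1,2\},\{3,4\},\{1,2\},\dots$ is an infinite chain. By Theorem 15(b), arbitrarily small variations of the weights inside the intervals can destroy finite-time consensus.

**Example 20 (special weights).** On four vertices, alternate the bidirectional matchings $\{12,34\}$ and $\{23,41\}$, with unit weights. Then

$$\frac{d}{dt}\|x\|_2^2=-2\sum_{\text{active links}}(x_i-x_j)f(x_i-x_j).$$

The right side is integrable and the velocities are bounded, so the differences across active links tend to zero. At a switching time this applies to both matchings, and therefore $V\to0$.

Once $V\le\varepsilon$, Lemma 9(a) shows that each interval replaces linked states by their mean. Two more intervals then give exact consensus.

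By Corollary 13(b), this schedule nevertheless violates (i). Its finite-time convergence depends on the particular weights, and by Theorem 15(b) arbitrarily small perturbations can remove it.

## 5. Conclusions and Future Work

For continuous power-type protocols with a minimum dwell time, finite-time and fixed-time consensus for all frozen weights depend only on the sequence of digraphs. They hold exactly when there is no infinite disjoint chain. For strictly increasing $f$ and weights that vary inside the intervals, they hold exactly when there is no infinite chain. With one-way links, both conditions can be met although the network is never connected. With bidirectional links and independent weights in the two directions, they require a connected graph infinitely often.

Three questions remain open here. The necessity proof for frozen weights uses a weight ratio $1/\eta$ that depends on $n$ and $f$, and we do not know whether a ratio arbitrarily close to one suffices. The exact conditions for symmetric weights, and for weights tied to each member of a finite family, are not determined. Finally, the settling-time bounds are conservative, and their best dependence on $n$ is unknown to us.

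## References

Aldana-López, R., Gómez-Gutiérrez, D., Defoort, M., Sánchez-Torres, J. D., & Muñoz-Vázquez, A. J. (2019a). A class of robust consensus algorithms with predefined-time convergence under switching topologies. arXiv:1812.07545.

Aldana-López, R., Gómez-Gutiérrez, D., Jiménez-Rodríguez, E., Sánchez-Torres, J. D., & Loukianov, A. G. (2019b). On predefined-time consensus protocols for dynamic networks. arXiv:1910.08450.

Blondel, V. D., & Olshevsky, A. (2014). How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM Journal on Control and Optimization*, 52.

Cao, Y., & Ren, W. (2014). Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics. *Automatica*, 50. arXiv:1302.4761.

Caughman, J. S., & Veerman, J. J. P. (2006). Kernels of directed graph Laplacians. *Electronic Journal of Combinatorics*, 13.

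Chen, Y., Liu, T., & Huang, J. (2026). Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975.

Doostmohammadian, M. (2020). Single-bit consensus with finite-time convergence: Theory and applications. arXiv:2001.00141.

Gómez-Gutiérrez, D., Vázquez, C. R., Čelikovský, S., Sánchez-Torres, J. D., & Ruiz-León, J. (2020). On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. *International Journal of Control*, 93(9), 2120–2134. arXiv:1811.00111.

Hendrickx, J. M., Shi, G., & Johansson, K. H. (2015). Finite-time consensus using stochastic matrices with positive diagonals. *IEEE Transactions on Automatic Control*, 60. arXiv:1302.6668.

Li, C., & Qu, Z. (2014). Distributed finite-time consensus of nonlinear systems under switching topologies. *Automatica*, 50.

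Lindström, B. (1973). On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5.

Lindvall, T. (1992). *Lectures on the coupling method*. Wiley.

Parsegov, S. E., Polyakov, A. E., & Shcherbakov, P. S. (2013). Fixed-time consensus algorithm for multi-agent systems with integrator dynamics. *Proceedings of the IFAC NecSys Workshop*.

Perles, M., Rabin, M. O., & Shamir, E. (1963). The theory of definite automata. *IEEE Transactions on Electronic Computers*, EC-12.

Ren, W., & Beard, R. W. (2005). Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Transactions on Automatic Control*, 50.

Shi, G., Li, B., Johansson, M., & Johansson, K. H. (2016). Finite-time convergent gossiping. *IEEE/ACM Transactions on Networking*, 24. arXiv:1206.0992.

van der Woude, J. W. (1991). A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Mathematics of Control, Signals, and Systems*, 4.

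Wang, L., & Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents. *IEEE Transactions on Automatic Control*, 55(4), 950–955. arXiv:math/0701724.
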